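\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]

\def\bW{\mathcal{W}}
\def\DD{\mathcal{D}}
\def\TT{\mathcal{T}}
\def\CC{\mathcal{C}}
\def\sd{\mathbin{\triangle}}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}
\title{The dimension of a weighted voting system with a few exceptional coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the 2014 data, the blocking minority clause of the Lisbon rules adds just ten winning coalitions to the population game of the EU Council, and yet raises its dimension from $1$ to at least $7$. We ask for the largest dimension $d(n,m)$ of a simple game obtained by adding at most $m$ winning coalitions to a weighted game with $n$ players. We prove that $d(n,1)=\lfloor n/2\rfloor$ for $n\ge2$, and that
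$$d(n,m)=(1-2^{-m}+o(1))\,n$$
for every fixed $m$ as $n\to\infty$. When $m$ is allowed to grow with $n$, we show that $d(n,m)=O(n)$ if and only if $m=O(\log n)$.
\end{abstract}

\section{Introduction}
Under the Treaty of Lisbon, three member states cannot block a proposal in the Council of the European Union, however populous they are. This clause rarely changes an outcome, but it has a large effect on the dimension. For the 2014 populations, Kurz \& Napel (2016) placed the dimension of the Council between $7$ and $13368$. Chen, Cheung \& Ng (2019) lowered the upper bound to $24$, Kober \& Weltge (2021) raised the lower bound to $8$, and Ley, Merkert \& Strautz (2026) showed that $8$ is the exact value. The method of Chen, Cheung \& Ng treats a union $v_A\vee v_B$ of weighted games through the family $\DD$ of coalitions that win in $v_B$ but lose in $v_A$. It uses one weighted game for each player in the set $\TT=\bigcap_{S\in\DD}S$, and then further games to correct the remaining errors. For the Council, $\DD$ has only ten members. A union of two weighted games can have exponential dimension (see, for example, Kurz (2020)), but then $\DD$ is exponentially large as well. This suggests the following question, which we have not found in the literature: \emph{how large can the dimension become when only $m$ winning coalitions are added to a weighted game?}

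Let $d(n,m)$ be the answer for $n$ players. In this article we show that one added coalition can already produce dimension $\lfloor n/2\rfloor$, and no more (Theorem 2). Our main result is that
$$\lim_{n\to\infty}\frac{d(n,m)}{n}=1-\frac1{2^m}\qquad\mbox{for every fixed }m\ge1$$
(Theorem 4). The quantity behind this formula is the size $u$ of the largest group of players that no member of $\DD$ splits. The dimension is always at most $n-u+m2^m$ (Theorem 1). For fixed $m$, this is asymptotically best possible for \emph{every} arrangement of the $m$ coalitions, if we may choose the weights and append $o(n)$ players (Theorem 3). Finally, $d(n,m)$ stays linear in $n$ exactly as long as $m=O(\log n)$ (Theorem 5). We allow any family $\DD$ that results in a simple game. Thus all our upper bounds apply to unions of two weighted games, while our examples are claimed to be such unions only for $m=1$.

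The closest earlier problem is that of finding short disjunctive normal forms for Boolean functions with few zeros; see Zhuravlev \& Kogan (1985), Kogan (1987) and Mubayi, Tur\'an \& Zhao (2006). We borrow from that subject the covering by subcubes and the grouping of identical variables, which by themselves give the bound $n+O(1)$ for fixed $m$. The grouping of zeros and the use of random zeros in Section 6 also come from there. Our main task is the lower bound, which must hold against arbitrary weighted games. It uses trades, as in Taylor \& Zwicker (1999) and Kober \& Weltge (2021), and a matching argument in the spirit of the matchings between clauses and variables in Aharoni \& Linial (1986).

\section{Notations and definitions}
Let $N=\{1,\ldots,n\}$. For $b\in\mathbb R^N$ and $X\subseteq N$ we write $b(X)=\sum_{j\in X}b_j$. The symbol $\sd$ denotes symmetric difference, and logarithms are to base $2$.

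\begin{definition}
A simple game $v$ on $N$ is given by a family $\bW(v)$ of winning coalitions which is closed under taking supersets and contains $N$ but not $\emptyset$. The other coalitions are losing. The game is weighted, written $v=[q;w]$, if $\bW(v)=\{X: w(X)\ge q\}$ for a quota $q>0$ and real weights $w_j\ge0$. The dimension $\dim v$ is the least number of weighted games whose families of winning coalitions have intersection $\bW(v)$.
\end{definition}

A small increase of all weights does not change a weighted game, so we take the weights of the game $v$ below to be positive.

\begin{definition}
Let $v=[q;w]$, and let $\DD$ be a family of losing coalitions of $v$ such that $\bW(v)\cup\DD$ defines a simple game. We denote this game by $v+\DD$ and call the members of $\DD$ exceptions. Let $d(n,m)$ be the maximum of $\dim(v+\DD)$ over all such $v$ and $\DD$ with $n$ players and $|\DD|\le m$.
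\end{definition}

In all our examples there is a $\delta$ with $0<\delta<q$ such that every player has weight at least $\delta$ and every exception has weight $q-\delta$. Proper supersets of exceptions then win in $v$, so $v+\DD$ is a simple game.

\begin{definition}
A cut of a simple game is an inequality $b(X)\ge b_0$, with real coefficients of any sign, which holds for all winning $X$. It rejects the coalitions that violate it.
\end{definition}

The dimension is the least number of cuts that together reject all losing coalitions (compare Jeroslow (1975)). Indeed, take a cut that rejects some coalition and let $R=\{j:b_j<0\}$. Then $b(X\cup R)\ge b_0$ is also a cut, it rejects everything the original cut rejects, and it defines a weighted game.

Note also that $d(n,m)\le d(n+1,m)$. To see this, append a player of weight $w(N)$, raise the quota by the same amount, and add this player to every exception. The original game is the restriction of the new one to the coalitions containing the new player, and cuts restrict to cuts.

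\begin{definition}
Coalitions agree at a player if all of them contain that player or none does. A cell consists of all coalitions that contain some prescribed players and avoid some other prescribed players. The span of $X_1,\ldots,X_t$ is the smallest cell containing them. It consists of the coalitions which, at each player, agree with at least one $X_i$.
\end{definition}

\begin{definition}
Given $m$ coalitions, two players are in the same class if they belong to exactly the same ones of these coalitions. There are at most $2^m$ classes.
\end{definition}

\section{Realization of $v+\DD$ by weighted games}
Let $v=[q;w]$ and $|\DD|=m\ge1$. We call a cell \emph{free} if it contains no exception. The upper bound comes from three constructions.

\begin{itemize}
\item[I)] For a cell $C$, let $\rho_C(X)$ be the number of prescriptions of $C$ that $X$ violates. This is an affine function of the incidence vector of $X$. If $C$ is free, then
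$$w(X)+q\,\rho_C(X)\ge q$$
is a cut of $v+\DD$, and it rejects every losing coalition in $C$.

\item[II)] Let $R\subseteq N$. For $S\in\DD$ and $j\in R$, the \emph{prefix cell} of $(S,j)$ consists of the coalitions that agree with $S$ at all players of $R$ smaller than $j$ and disagree with $S$ at $j$. Suppose that $X\cap R\ne S\cap R$ for all $S\in\DD$. Choose $S$ to agree with $X$ on the longest initial segment of $R$, and let $j$ be the next player of $R$. The prefix cell of $(S,j)$ contains $X$ and is free. So at most $m|R|$ free cells cover all such $X$. In particular, $R=N$ gives $d(n,m)\le nm$.

\item[III)] Let $U$ be a largest class of $\DD$, and let $u=|U|$. For each other class $\{j_1,\ldots,j_r\}$ with $r\ge2$, take the $r$ free cells
$$\{X: j_a\in X,\ j_{a+1}\notin X\},\qquad a=1,\ldots,r,\quad j_{r+1}=j_1.$$
These cells, at most $n-u$ in all, cover every coalition that splits a class other than $U$. Next let $R$ contain one player from each class other than $U$, and take the at most $m(2^m-1)$ free cells of construction II. Turn all these cells into cuts by construction I.

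A losing coalition $X$ which is not yet rejected satisfies $X\setminus U=S\setminus U$ for some $S\in\DD$. Since $X$ cannot contain $S$, we have $U\subseteq S$ and $X\subsetneq S$. Consider the cell $C=\{Y:Y\setminus U=S\setminus U\}$. Its only member other than $S$ that does not split $U$ is $S\setminus U$, which loses because it is contained in $X$. Hence $S$ is the only exception in $C$, and
$$w(Y)+q\,\rho_C(Y)\ge w(S)$$
is a cut. It rejects $X$, and it depends only on $S$. So at most $m$ further cuts are needed.
\end{itemize}

Adding up, and using $u\ge n/2^m$, we have proved the following.

\begin{theorem}
If $|\DD|=m\ge1$ and the largest class of $\DD$ has $u$ players, then
$$\dim(v+\DD)\le n-u+m2^m.$$
In particular, $d(n,m)\le(1-2^{-m})n+m2^m$.
\end{theorem}

When the set $\TT$ of Chen, Cheung \& Ng is nonempty, it is one of the classes, and for the Council in 2014 it is the largest. Ley, Merkert \& Strautz (2026) also handle the players of $\TT$ together, by keeping their original weights in their reduced games.

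\section{The case of one exception}
Let $\DD=\{S\}$, $s=|S|$ and $\delta=q-w(S)$. The $s$ free cells $\{X:j\notin X\}$, $j\in S$, cover all losing coalitions, so the dimension is at most $s$. Alternatively, for $j\notin S$ take the cut
$$w(X)+\delta\,|\{j\}\setminus X|\ge q.$$
It rejects the losing coalitions that contain $j$, and also the proper subsets of $S$. So the dimension is at most $n-s$.

Conversely, let $1\le s\le n-1$. Give weight $2$ to the members of $S$ and weight $3$ to the others, and let $q=2s+2$. For $1\le i\le\min(s,n-s)$, choose distinct players $a_i\in S$ and $a'_i\notin S$. The coalition $L_i=S\sd\{a_i,a'_i\}$ has weight $q-1$ and loses. For $i\ne k$, the coalition $Y=S\sd\{a_i,a'_i,a_k,a'_k\}$ has weight $q$, and
$$b(L_i)+b(L_k)=b(S)+b(Y)$$
for every $b$. Since $S$ and $Y$ win in $v+\{S\}$, no cut rejects both $L_i$ and $L_k$. This settles the case $m=1$.

\begin{theorem}
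We have $\dim(v+\{S\})\le\min(|S|,n-|S|)$, and for every $S\ne\emptyset,N$ equality holds for some $v$. Hence $d(n,1)=\lfloor n/2\rfloor$ for $n\ge2$.
\end{theorem}

The game $v+\{S\}$ is the union of $v$ and the unanimity game of $S$, and here $\TT=S$. So when $|\TT|\le n/2$, a union of two weighted games may really need one weighted game for each player of $\TT$, even if $|\DD|=1$.

\section{Lower bound of the dimension for a fixed number of exceptions}
We now show that Theorem 1 is asymptotically sharp. The difficulty is that one cut may be useful near several exceptions at once. We first show that, for suitable weights, cuts behave like free cells. We then match cuts to players, and build from the unmatched players more losing coalitions than the cuts can reject.

\subsection{A trading lemma}
\begin{lemma}
Let $v=[q;w]$ have all weights at most $\Lambda$, and let $t\ge2$ and $g\ge1$ be integers. Let $\alpha\ne\beta$ be such that every closed interval of length $1$ in $[-\Lambda-1,\Lambda+1]$ contains a number $x\alpha+y\beta$ with integers $|x|,|y|\le g$. Let $L_1,\ldots,L_t$ be coalitions of weight at least $q-1$, not necessarily distinct. Suppose that
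\begin{enumerate}
\item[(a)] at least $8t^3g$ players of weight $\alpha$, and at least $8t^3g$ players of weight $\beta$, belong to some but not all of the $L_i$;
\item[(b)] the span of the $L_i$ contains an exception $S$ with $w(S)\le q-4t$.
\end{enumerate}
Then no cut of $v+\DD$ rejects all of $L_1,\ldots,L_t$.
\end{lemma}

\begin{proof}
Put $p=2t-1$ and $\mu_j=2\,|\{i:j\in L_i\}|-|S\cap\{j\}|$. By (b) we have $0\le\mu_j\le p$, and the players in (a) have $1\le\mu_j\le p-1$. It is enough to find winning coalitions $Y_1,\ldots,Y_p$ such that each $j$ lies in exactly $\mu_j$ of them. Every cut $b(X)\ge b_0$ then satisfies
$$2\sum_{i=1}^t b(L_i)=b(S)+\sum_{i=1}^p b(Y_i)\ge 2t\,b_0 .$$
The average weight of such coalitions $Y_i$ is necessarily
$$a=\frac{2\sum_i w(L_i)-w(S)}{p}\ge q+\frac{2t}{p}\ge q+1.$$

Among the players of weight $\alpha$ in (a), some $p^2g$ have the same value $\mu_j=\mu$. For each of the $p$ cyclic intervals of length $\mu$ in $\{1,\ldots,p\}$, put $pg$ of these players into the coalitions $Y_i$ indexed by that interval. Every $Y_i$ receives the same number of them. As $0<\mu<p$, for any $i\ne i'$ some interval contains $i$ but not $i'$. So at least $pg$ of these players lie in $Y_i\setminus Y_{i'}$. Do the same for $\beta$.

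List all remaining players in order of nonincreasing weight, with $\mu_j$ consecutive copies of $j$, and deal the list cyclically to $Y_1,\ldots,Y_p$. No coalition receives a player twice, and $w(Y_1)\ge\cdots\ge w(Y_p)\ge w(Y_1)-\Lambda$. In particular $|w(Y_i)-a|\le\Lambda$.

For each $i<p$, choose integers $|x_i|,|y_i|\le g$ with $w(Y_i)+x_i\alpha+y_i\beta\in[a-1,a]$. Move $x_i$ players of weight $\alpha$ and $y_i$ players of weight $\beta$ from $Y_p\setminus Y_i$ to $Y_i$; a negative number means moves from $Y_i\setminus Y_p$ to $Y_p$. There are fewer than $pg$ moves for each of the two weights, so each move can use a player who has not been moved before. Now $Y_1,\ldots,Y_{p-1}$ have weights in $[a-1,a]$, and hence $w(Y_p)\ge a$. All of them win.
\end{proof}

\subsection{The game}
Fix $m\ge1$ and $0<\varepsilon<1$. Put
$$K=2^m,\qquad s=\lceil 2K/\varepsilon\rceil,\qquad t=2(s+1),\qquad \delta=4t.$$
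Choose real numbers $\omega_1,\ldots,\omega_K$, linearly independent over $\mathbb Q$, with $\omega_1\ge\delta$ and $\omega_{k+1}>s\,\omega_k$. Let $\Lambda=8m\,\omega_K/\varepsilon$. The integer combinations of any two of the $\omega_k$ are dense in $\mathbb R$, so a single $g$ satisfies the hypothesis of Lemma 1 for all these pairs. Let $\ell=8t^3g$. All these constants depend only on $m$ and $\varepsilon$.

Let $A_1,\ldots,A_m$ be arbitrary subsets of a set $P$ of $h$ players, where $h$ is large in terms of $m$ and $\varepsilon$. From now on, ``class'' means a class of $P$ with respect to $A_1,\ldots,A_m$, and $u$ is the size of the largest one. Assign a different $\omega_k$ to each class, as the weight of all its players.

Append disjoint sets $E_1,\ldots,E_m$ of $e=\lfloor\varepsilon h/(2m)\rfloor$ new players each, and give each player of $E_i$ the weight $(2w(P)-w(A_i))/e$. Append one more player of weight $\delta$. For large $h$ there are at most $\varepsilon h$ new players, and $\varepsilon h/(4m)\le e\le h$, so all weights lie in $[\delta,\Lambda]$. Let
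$$q=2w(P)+\delta,\qquad S_i=A_i\cup E_i,\qquad \DD=\{S_1,\ldots,S_m\},$$
and $v=[q;w]$. Each $S_i$ has weight $q-\delta$.

Assume, for a contradiction, that a set $\CC$ of fewer than $h-u-\varepsilon h$ cuts rejects all losing coalitions of $v+\DD$.

\subsection{The players fixed by a cut}
A \emph{block} is a nonempty set $B\subseteq P$ with $|B|\le s$. We say that a cut $f\in\CC$ \emph{catches} the pair $(i,B)$, where $B$ is a block, if $f$ rejects two coalitions $L,L'$ of weight at least $q-1$ such that
\begin{itemize}
\item $S_i\sd B$ lies in the span of $L$ and $L'$, and
\item $L\sd L'$ contains at least $\ell$ players from each of two different classes.
\end{itemize}
We then call $S_i\sd B$ a \emph{caught coalition} of $f$, with \emph{witnesses} $L,L'$. Let $\Fix(f)$ be the set of players of $P$ at which all caught coalitions of $f$ agree. If $f$ catches nothing, put $\Fix(f)=\emptyset$.

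Suppose that $f$ catches $(i,B)$. Then $B\cap\Fix(f)$ consists of those players of $\Fix(f)$ at which the caught coalitions disagree with $S_i$. It therefore does not depend on $B$, and we may write
\begin{equation}\label{Q}
Q(f,i)=B\cap\Fix(f)\qquad\mbox{whenever $f$ catches $(i,B)$.}
\end{equation}

We claim that $Q(f,i)\ne\emptyset$. Otherwise, for every $j\in B$ some caught coalition of $f$ disagrees with $S_i\sd B$ at $j$, and so agrees with $S_i$ at $j$. Outside $B$, the coalition $S_i\sd B$ itself agrees with $S_i$. Thus $S_i$ lies in the span of at most $s+1$ caught coalitions, and hence in the span of their at most $t$ witnesses. All the witnesses are rejected by $f$, contrary to Lemma 1.

Whenever $Q(f,i)$ is defined, choose a player $\pi(f,i)\in Q(f,i)$.

\subsection{Matching cuts to players}
Join $f\in\CC$ to $j\in P$ if $j\in\Fix(f)$. Among the maximum matchings of this bipartite graph, choose one in which the matched players have the least total weight. Write $M(f)$ for the partner of a matched cut $f$.

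More than $u+\varepsilon h$ players are unmatched, and each class contains at most $u$ of them. So there are two different classes $U_+$ and $U_-$, each with at least $\varepsilon h/K$ unmatched players. Some exception distinguishes these classes. After exchanging their names if necessary, we fix $i$ such that
$$U_+\cap S_i=\emptyset,\qquad U_-\subseteq S_i .$$

Form a directed graph on $P$ as follows. For every matched cut $f$ such that $Q(f,i)$ is defined and $M(f)\notin Q(f,i)$, draw an arc from $\pi(f,i)$ to $M(f)$. Each player has at most one incoming arc, and unmatched players have none. For an unmatched player $j$, let $B_j$ be the set of players reachable from $j$, including $j$. Following arcs backwards shows that the sets $B_j$ are pairwise disjoint.

A directed path from $j$ to another player $k\in B_j$ gives an alternating path in the bipartite graph. Switching along it produces a maximum matching with the same matched cuts, in which $j$ has replaced $k$ among the matched players. By the choice of our matching, every $k\in B_j$ (including $k=j$) therefore satisfies
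\begin{equation}\label{alt}
w_k\le w_j,\qquad\mbox{and every cut joined to $k$ is matched.}
\end{equation}

We claim that if $|B_j|\le s$, then \emph{no cut in $\CC$ catches $(i,B_j)$}. Suppose that $f$ does. Then $\pi(f,i)\in B_j\cap\Fix(f)$, so $f$ is matched by (\ref{alt}). If $M(f)\notin Q(f,i)$, then the arc drawn for $f$ puts $M(f)$ in $B_j\cap\Fix(f)$, contrary to (\ref{Q}). If $M(f)\in Q(f,i)$, then $M(f)\in B_j$ by (\ref{Q}). But in this case $M(f)$ has no incoming arc, and $M(f)\ne j$, so it is not reachable from $j$. This proves the claim.

\subsection{Counting losing coalitions}
Define the \emph{gain} of a block $B$ to be $w(S_i\sd B)-w(S_i)$. It equals
\begin{equation}\label{gain}
\sum_k\sigma_k\,n_k(B)\,\omega_k,
\end{equation}
where $n_k(B)$ is the number of players of weight $\omega_k$ in $B$, and $\sigma_k$ is $-1$ or $+1$ according as their class lies inside or outside $S_i$. By (\ref{alt}), $j$ is a heaviest player of $B_j$. Since $\omega_{k+1}>s\,\omega_k$, a block $B_j$ has positive gain if $j\in U_+$ and negative gain if $j\in U_-$.

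At most $h/s\le\varepsilon h/(2K)$ of the disjoint sets $B_j$ are too large to be blocks. Moreover, the gains of blocks lie in a finite set that depends only on $m$ and $\varepsilon$. Hence there are a constant $c=c(m,\varepsilon)>0$ and two families of $r=\lceil ch\rceil$ blocks $B_j$ each, as follows. In the first family all blocks have $j\in U_+$ and the same gain $\gamma_+>0$. In the second they have $j\in U_-$ and the same gain $-\gamma_-<0$.

The ratio $\gamma_+/\gamma_-$ is irrational. Indeed, suppose that $y\gamma_+-z\gamma_-=0$ with positive integers $y,z$, and take blocks $B,B'$ from the two families. Then (\ref{gain}) and linear independence give $y\,n_k(B)+z\,n_k(B')=0$ for all $k$, which is impossible. So the large multiples of $\gamma_+$ are dense modulo $\gamma_-$, and there are integers $y,z>\ell$ with
$$\delta-1\le y\gamma_+-z\gamma_-<\delta .$$
As there are only finitely many possible pairs $(\gamma_+,\gamma_-)$, we can take $y$ and $z$ bounded in terms of $m$ and $\varepsilon$.

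A \emph{selection} consists of $y$ blocks of the first family and $z$ blocks of the second. If $F$ is the union of its blocks, then $S_i\sd F$ has weight in $[q-1,q)$. This coalition is not an exception, so it loses and is rejected by some cut in $\CC$.

Suppose that one cut rejects the coalitions $L,L'$ of two selections which share at most one block. Each unshared block $B_j$ contributes its player $j$ to $L\sd L'$. So $L\sd L'$ contains at least $\ell$ players from each of $U_+$ and $U_-$. If no block is shared, then $S_i$ lies in the span of $L,L'$, contrary to Lemma 1. If exactly one block $B_j$ is shared, then $S_i\sd B_j$ lies in this span and the cut catches $(i,B_j)$, contrary to Section 5.4.

Thus any two selections rejected by the same cut share at least two blocks. Fixing one of them, we see that a cut rejects at most $\binom{y+z}{2}(2r)^{y+z-2}$ selections. Since $|\CC|<h$,
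$$\binom ry\binom rz\le h\binom{y+z}{2}(2r)^{y+z-2}.$$
The left side has order $h^{y+z}$ and the right side has order $h^{y+z-1}$. For large $h$ this is a contradiction, and we have proved the following.

\begin{theorem}
For every $m\ge1$ and $0<\varepsilon<1$ there is an $h_0$ with the following property. Let $A_1,\ldots,A_m$ be any subsets of a set $P$ of $h\ge h_0$ players, and let $u$ be the size of their largest class. Then, after appending at most $\varepsilon h$ players, there are a weighted game $v$ and exceptions $S_1,\ldots,S_m$ with $S_i\cap P=A_i$ such that
$$\dim(v+\{S_1,\ldots,S_m\})\ge h-u-\varepsilon h .$$
\end{theorem}

Now take $h=\lfloor n/(1+\varepsilon)\rfloor$, and choose the $A_i$ so that the $2^m$ classes are as equal as possible. For large $n$ we get $d(n,m)\ge(1-2^{-m}-\varepsilon)h-1$. Since $\varepsilon$ is arbitrary, this and Theorem 1 give our main result.

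\begin{theorem}
For every fixed $m\ge1$,
$$d(n,m)=(1-2^{-m}+o(1))\,n\qquad\mbox{as }n\to\infty .$$
\end{theorem}

\subsection{A remark}
Removing winning coalitions is much cheaper than adding them. Suppose that a simple game $v'$ differs from a weighted game $v$ on at most $m$ coalitions, in either direction, and let $\DD=\bW(v')\setminus\bW(v)$. As in construction I of Chen, Cheung \& Ng (2019), we obtain $v'$ from $v+\DD$ by imposing $|X\setminus S|\ge1$ for every $S\in\bW(v)\setminus\bW(v')$. Hence $\dim v'\le d(n,m)+m$, and for fixed $m$ the largest dimension of such games $v'$ is again $(1-2^{-m}+o(1))n$. The same holds for their largest codimension, which is defined with unions in place of intersections. This is because passing to dual games preserves weightedness and the number of differing coalitions, and exchanges unions with intersections.

\section{A growing number of exceptions}
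Finally, we determine how many exceptions are needed for a superlinear dimension. In this section $n$ is large and $2\log n\le m\le\sqrt n$.

\subsection{Upper bound}
Let $r=\lfloor\frac13\log n\rfloor$, and divide $\DD$ into at most $\lceil m/r\rceil$ groups of size at most $r$. Suppose that $A$ is a nonempty subset of a group and that its members agree at $j$. Let $C(A,j)$ be the cell of coalitions that disagree with them at $j$, and agree with them at each smaller player where they all agree. For fixed $A$ these cells are pairwise disjoint, so at most $m$ of them are not free.

For each group and each player $j$, split the group into at most two sets $A$ according to whether a member contains $j$. The cell $C(A,j)$ contains the prefix cells of all $(S,j)$ with $S\in A$, taken with $R=N$. If $C(A,j)$ is free, we use it in their place. Otherwise we keep those prefix cells that are free, of which there are at most $r$. By constructions I and II,
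$$d(n,m)\le\lceil m/r\rceil\,(2n+2^r mr)=O(nm/\log n).$$

\subsection{Lower bound}
Let $h$ be the largest even integer with $4h\le n$, and put
$$k=\lceil\log(m/\log n)\rceil,\qquad t=\lceil200k^2\log n\rceil,\qquad\delta=4t.$$
Take $2h$ pairs of players $j^-,j^+$. Each $j^-$ has weight $\delta$, while $j^+$ has weight $2\delta-1$ for $j\le h$ and weight $\delta+1$ for $j>h$. Identify $x\in\{0,1\}^{2h}$ with the coalition $\{j^+:x_j=1\}\cup\{j^-:x_j=0\}$. The vectors with exactly $h/2$ ones in each half all have the same weight, and we choose $q$ so that this weight is $q-\delta$. Draw $m$ such vectors independently and uniformly, and make them the exceptions. Call a subcube of $\{0,1\}^{2h}$ with $a$ fixed coordinates \emph{large} if $m2^{-a}\ge8k\log n$. With probability tending to $1$:
\begin{enumerate}
\item[(i)] any two of the drawn vectors differ in at least $h/4$ of the last $h$ coordinates;
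\item[(ii)] every subcube with at most $k$ fixed coordinates contains an exception if it is large, and is within Hamming distance $1$ of fewer than $t$ exceptions if it is not.
\end{enumerate}
Property (i) follows from the exponential tail bound for the hypergeometric distribution. For (ii), note that $k\le\log n$, so a given pattern on $a\le k$ coordinates has probability between $2^{-a-1}$ and $2^{-a+1}$. A large subcube thus misses all exceptions with probability at most $n^{-4k}$. For a subcube that is not large, the number of exceptions within distance $1$ is binomial with mean at most $2(a+1)m2^{-a}\le32k^2\log n\le t/6$. By Chernoff's bound it reaches $t$ with probability at most $2^{-t}\le n^{-4k}$. There are at most $(2n)^k$ subcubes to consider, so (ii) follows.

Fix exceptions satisfying (i) and (ii). Then \emph{any} subcube within distance $1$ of $t$ exceptions contains an exception. Indeed, it has fewer than $k$ fixed coordinates, since otherwise keeping just $k$ of them gives a subcube that is not large and violates (ii). Hence (ii) applies to it, so it is large and contains an exception.

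Call a vector a \emph{neighbour} of an exception $x$ if it arises from $x$ by changing one zero in the first half to a one. The $mh/2$ neighbours have weight $q-1$ and lose. A cut rejects at most one neighbour of each $x$, by the trade of Section 4, because making two such changes gives a winning coalition. Suppose that a cut rejects neighbours of $t$ different exceptions. Their span contains an exception, by the previous paragraph. By (i), at least $h/4$ players of each of the weights $\delta+1$ and $\delta$ belong to some but not all of them. This contradicts Lemma 1 with $\alpha=\delta+1$, $\beta=\delta$, $\Lambda=2\delta-1$ and $g=2\delta$, since $8t^3g=64t^4\le h/4$ for large $n$. So each cut rejects fewer than $t$ neighbours, and $d(n,m)\ge mh/(2t)$.

Since $d(n,m)$ is nondecreasing in $m$, the two bounds give the following.

\begin{theorem}
There are absolute constants $c_1,c_2>0$ such that, for all large $n$ and $2\log n\le m\le\sqrt n$,
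$$\frac{c_1\,nm}{\log n\,\log^2(m/\log n)}\le d(n,m)\le\frac{c_2\,nm}{\log n}.$$
Consequently, for any function $m=m(n)$, we have $d(n,m)=O(n)$ if and only if $m=O(\log n)$.
\end{theorem}

\section{Conclusion}
A rule that differs from weighted voting on very few coalitions can have a very large dimension. In the worst case, one, two and three exceptions cost about $n/2$, $3n/4$ and $7n/8$ weighted games. For a fixed number of exceptions, the worst case is governed by the number of players outside the largest class.

We have not determined the true size of the error term in Theorem 4 for $m\ge2$, and the bounds in Theorem 5 differ by a factor of order $\log^2(m/\log n)$. It would also be interesting to know whether the constant $1-2^{-m}$ becomes smaller for $m\ge2$ when $v+\DD$ is required to be a union of two weighted games.

\end{document}
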